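\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, fullpage, booktabs, enumitem}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{algorithm, algorithmic}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eff}{\mathscr{E}}
\newcommand{\saf}{\mathscr{S}}
\newcommand{\hist}{\mathscr{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\algo}{\textsc{ra-doss}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

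\title{Safe Linear Bandits and the Radius of a Polytope:\\ A Fourth-Root Price for Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-optimistic play learns a $d$-dimensional linear program with an unknown objective and unknown roundwise constraints at efficacy regret and safety violation $\tO(d\sqrt T)$, but each of its steps is NP-hard. Its published polynomial-time substitutes lose a factor of $\sqrt d$. We reduce this loss to $\tO(d^{1/4})$ over polytopes, for any number of unknown constraints, without a safe point or a safety margin, and even if the polytope changes adaptively from round to round.

The gain comes from a new result on a classical problem. We give a deterministic polynomial-time algorithm that approximates the largest Euclidean norm in a polytope with $m$ inequalities, and hence its diameter, to within $O((d\log m)^{1/4})$. To our knowledge the best previous ratio was $O(\sqrt{d/\log d})$, which cannot be improved with oracle access alone. The exponent $1/4$ is optimal under the Dense versus Random conjecture for densest subgraphs. We then prove a converse for learning: over adaptive domains, any learner with sublinear efficacy regret and violation well below $\gamma d\sqrt T$ estimates radii to within $\gamma$. Consequently the best polynomial-time rate over adaptive polytopes is $d^{5/4}\sqrt T$, up to subpolynomial factors and under the same conjecture. For learners that use the domain only as a black box, the best rate is $d^{3/2}\sqrt T$ up to logarithms, unconditionally.
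\end{abstract}

\section{Introduction}\label{sec:intro}

The \textbf{safe linear bandit (SLB) problem} asks us to solve the program $\max\{\ip{\theta,x} : Ax\le\alpha,\ x\in\X_t\}$ by experiment. The objective $\theta\in\R^d$ and the $U$ rows $a^i$ of $A$ are unknown. In round $t$ the learner is shown a polytope $\X_t$ of available actions, plays some $x_t\in\X_t$, and observes noisy values of $\ip{\theta,x_t}$ and $Ax_t$. Let $x_t^*$ solve the program of round $t$. Following \citet{gangrade2024safe}, we charge the learner its \emph{efficacy regret} and its \emph{net safety violation},
\begin{equation}\label{eq:metrics}
\eff_T:=\sum_{t\le T}\ip{\theta,x_t^*-x_t}_+ \qquad\text{and}\qquad \saf_T:=\sum_{t\le T}\max_i\,(\ip{a^i,x_t}-\alpha^i)_+ .
\end{equation}
Only positive parts are summed, so caution in one round does not pay for harm in another.

\citet{gangrade2024safe} work with a fixed polytope. They show that the doubly-optimistic (DO) method \textsc{doss}, which takes the most favourable plausible view of both $\theta$ and $A$, keeps both costs at $\tO(d\sqrt T)$. That argument also covers changing domains. However, \textsc{doss} solves a nonconvex program in each round, and the relaxation that they implement takes time exponential in $U$ and loses a factor of $\sqrt d$. They ask whether DO play can be made efficient for large $U$. \citet{gangrade2025colts} removed the exponential running time by sampling, at the rate $\tO(d^{3/2}\sqrt T)$. The same factor of $\sqrt d$ has accompanied efficient forms of optimism since \citet{dani2008stochastic}.

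\paragraph{Motivating Examples.} The doses that may be given to a patient are restricted by known limits that differ between patients, while efficacy and toxicity must be learnt. The allocations open to a platform depend on its current stock, and so on its earlier decisions and their outcomes. In such problems the domain changes, possibly in response to the past. It is also handed to the learner as a list of inequalities, which the existing efficient methods only pass on to a solver.

\paragraph{The Price of Polynomial Time.} This leads to our question.
\begin{quote}
\begin{tcolorbox}[colback=gray!20]
When the domains are explicit polytopes, how much efficacy and safety must a learner give up in order to run in polynomial time?
\end{tcolorbox}
\end{quote}

\paragraph{Our Contributions} tie this question to the approximability of the \emph{radius} $\rad(P):=\max_{x\in P}\|x\|$ of a polytope, and then determine that approximability.
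\begin{itemize}[leftmargin=12pt, itemsep=2pt]
\item \textbf{The radius of a polytope can be approximated to within $O((d\log m)^{1/4})$.} Here $m$ is the number of inequalities (Theorem~\ref{thm:radius}). The algorithm is deterministic, and consists of $O(m)$ linear programs and a rounding step. To our knowledge this is the first polynomial improvement on the ratio $O(\sqrt{d/\log d})$ of \citet{brieden2001radii}. Under the Dense versus Random conjecture, the ratio $d^{1/4-\varepsilon}$ is unattainable (Theorem~\ref{thm:radius_hard}).
\item \textbf{DO play runs in polynomial time at cost $\tO(d^{5/4}\sqrt T)$.} This holds for any $U$, for fixed or adaptive polytopes, and under feasibility alone (Theorem~\ref{thm:main}). If the origin is safe with margin $M$, a variant never violates the constraints and pays a factor $1+1/M$ in regret.
\item \textbf{No learner can avoid the radius problem.} Over adaptive domains, a learner that is both effective and safe can be turned into an algorithm for estimating radii (Theorem~\ref{thm:reduction}). One unknown constraint suffices for this. It yields the two new lower bounds in Table~\ref{tab:rates}.
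\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Learner & Upper bound & Lower bound\\
\midrule
Unlimited computation & $d\sqrt T$ \citep{gangrade2024safe} & $d\sqrt T$ \citep{lattimore2020bandit}\\
Polynomial time & $d^{5/4}\sqrt T$ (Thm.~\ref{thm:main}) & $d^{5/4-\varepsilon}\sqrt T$ (Thm.~\ref{thm:main_lower}, conditional)\\
Black box, polynomially many calls & $d^{3/2}\sqrt T$ (Thm.~\ref{thm:generic}) & $d^{3/2}\sqrt T$ (Cor.~\ref{cor:blackbox})\\
\bottomrule
\end{tabular}
\caption{\footnotesize Worst-case $\max(\eff_T,\saf_T)$ over adaptive polytopes for large $T$, up to logarithms. The rate in the last row is that of \citet{gangrade2025colts}. The lower bounds in the last two rows make no claim about a fixed domain.}\label{tab:rates}
\end{table}

\paragraph{Technical novelty} lies mainly in using a linear program and its dual against each other. We inscribe in $P$ an affine image of a near-ball with the largest possible trace. If this trace is large, rounding the inscribed body gives a long vector of $P$. If it is small, the dual solution supplies $m$ directions, and every long vector of $P$ must be visible along one of them. The two cases balance at $d^{1/4}$. The converse for learning rests on a coupling. The learner cannot tell a randomly rotated domain from one whose longest vector has been aimed at its current estimation error, so it must act on whether a long vector exists.

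\subsection{Related Work}

\paragraph{Safe Linear Bandits.} Hard enforcement from a known safe point is studied by \citet{amani2019linear} and \citet{pacchiano2021stochastic}, among others. Optimism about constraints appears in \citet{agrawal2014bandits}. \citet{gangrade2024safe} analyse it under the metrics \eqref{eq:metrics}, and also prove instance-dependent logarithmic bounds on $\eff_T$, which we do not revisit. The efficient methods of \citet{gangrade2025colts} have $d^{3/2}\sqrt T$ rates for both soft and hard enforcement. Our hard variant uses the scaling step of \citet{hutchinson2024directional}.

\paragraph{Efficient Linear Bandits.} Without unknown constraints, \citet{dani2008stochastic} and \citet{agrawal2013thompson} obtain $\tO(d^{3/2}\sqrt T)$ from linear optimisation, the latter over adaptive domains. On a fixed domain the minimax rate is attainable efficiently \citep{hazan2016volumetric, gopalan2027efficient}. Our lower bounds use the unknown constraint in an essential way, and do not apply to these problems. They exploit the fact that under adaptivity the error in a single direction can fill the confidence ellipsoid; see \citet{lattimore2023lower} for a statistical form of this fact.

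\paragraph{Norm Maximisation over Polytopes.} \citet{brieden2001radii} show that $\Theta(\sqrt{d/\log d})$ is the best ratio for the diameter of a convex body given by an oracle. For explicit polytopes, constant ratios are NP-hard \citep{brieden2002geometric}. For centrally symmetric ones, \citet{nemirovski1999maximization} obtain $O(\sqrt{\log m})$, and we borrow their rounding by signs. Symmetry is unavailable to us, since estimated constraints cut the domain from one side. The closest algorithm is that of \citet{selvi2022convex}, who bound convex maximisation problems by affine decision rules and use the solution to generate feasible points. Our dual program is a relaxation of this type. We know of no ratio below the square root for that approach; square-root guarantees for affine rules in robust optimisation are due to \citet{bertsimas2012power}. Similar linear certificates are used in sparse recovery by \citet{juditsky2011verifiable}. Our hard polytope is the basic relaxation of densest $k$-subgraph from \citet{bhaskara2010detecting}. The new step is to bound its radius.

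\section{Problem Setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_V:=\sqrt{\ip{x,Vx}}$, and $\ball$ for the unit ball. Polytopes are bounded. The notation $\tO$ hides factors polylogarithmic in $d,m,T$ and $1/\delta$.

\paragraph{Setting.} An instance consists of unknown $\theta\in\R^d$ and $A\in\R^{U\times d}$, known levels $\alpha\in\R^U$, and a rule that produces the domains $\X_t=\{x:B_tx\le\beta_t\}$. The rule may depend on the unknown parameters, on all past domains, actions and feedback, and on its own random bits. A fixed domain is a special case. We let $m$ bound $U$ plus the number of rows of $B_t$.

\paragraph{Play.} After seeing $\X_t$, the learner picks $x_t\in\X_t$. It observes $R_t=\ip{\theta,x_t}+\eta_t^0$ and $S_t^i=\ip{a^i,x_t}+\eta_t^i$ for $1\le i\le U$. Its performance is measured by \eqref{eq:metrics}.

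\paragraph{Computation.} The data $B_t,\beta_t,\alpha$ are rational. A learner is \emph{polynomial-time} if its first $T$ rounds take time polynomial in $d,m,T$ and the bit length of these data. It reads the feedback to finite precision. A \emph{black-box} learner does not see $(B_t,\beta_t)$. It makes \emph{calls}, each of which names a present or past domain, a linear objective, and finitely many further linear inequalities. The answer is an optimal point or a report of infeasibility, with ties broken as the instance chooses.

\paragraph{Assumptions.} Every instance satisfies the following.
\begin{enumerate}[nosep]
\item Boundedness: $\|\theta\|\le1$, $\|a^i\|\le 1$ for all $i$, and $\X_t\subset\ball$.
\item Feasibility: each $\X_t$ contains a point with $Ax\le\alpha$.
\item Noise: each $\eta_t^i$ is centred and $1$-subGaussian given the past, $\X_t$ and $x_t$.
\end{enumerate}

\section{A Doubly Optimistic Algorithm Built on Approximate Radii}\label{sec:algorithm}

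The algorithm is parameterised by the following subroutine.

\begin{definition}
For $\gamma\ge1$, a \emph{$\gamma$-radius solver} takes a nonempty polytope $P$ and returns $x\in P$ with $\gamma\|x\|\ge\rad(P)$.
\end{definition}

\subsection{Estimates and Noise Scales}

Let $V_t:=I+\sum_{s\le t}x_sx_s^\top$ and $\omega_t:=2+\sqrt{2\log((U+1)/\delta)+d\log t}$. Let $\hat\theta_t$ and $\hat a_t^i$ be the ridge estimates $V_{t-1}^{-1}\sum_{s<t}x_sR_s$ and $V_{t-1}^{-1}\sum_{s<t}x_sS_s^i$, each rounded to a rational vector within distance $1/t$. Let $\hat A_t$ have rows $\hat a_t^i$. Let $L_t$ be $\frac32\omega_tV_{t-1}^{-1/2}$, rounded to within $1/(2t)$ in operator norm. The rounding only serves to keep bit lengths polynomial. The \emph{noise scale} at $x$ is $\rho_t(x):=\|L_tx\|$. The next lemma restates results of \citet{abbasi2011improved}; see \S\ref{appx:upper}.

\begin{lemma}\label{lem:noise}
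With probability at least $1-\delta$ the estimates are \emph{consistent}, meaning that for all $t,i$ and $x$,
\[ |\ip{\hat\theta_t-\theta,x}|\le\rho_t(x)\quad\text{and}\quad|\ip{\hat a^i_t-a^i,x}|\le\rho_t(x). \]
In every run, $L_t$ is invertible, $\rho_t\le2\omega_t$ on $\ball$, and $\sum_{t\le T}\rho_t(x_t)\le 2\omega_T\sqrt{2dT\log(1+T)}$.
\end{lemma}

\subsection{Selection by Probing}

DO play credits each action with its own noise scale, in the objective and in every constraint. If we fix this credit at $u$ and the target value at $v$, we are left with the polytope
\[ \mathcal P_t(u,v):=\{x\in\X_t:\ \hat A_tx\le\alpha+u\mathbf 1,\ \ip{\hat\theta_t,x}\ge v-u\}, \]
which has at most $m+1$ inequalities. It remains to find a point in it whose noise scale justifies the credit.

\begin{definition}
To \emph{probe} a value $v$, go through the credits $u=2^j/t\le4\omega_t$, $j=0,1,\dots$. Whenever $\mathcal P_t(u,v)$ is nonempty, apply the solver to $L_t\mathcal P_t(u,v)$ and map its output back to a point $x\in\mathcal P_t(u,v)$. The probe \emph{succeeds}, with \emph{witness} $(x,u)$, if one of these pairs has $u\le2\gamma\rho_t(x)+1/t$.
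\end{definition}

\begin{algorithm}[ht]
\caption{Radius-Approximate \textsc{doss} (\algo), round $t$}
\begin{algorithmic}
\STATE Set $v_-=-1$ and $v_+=1$. Probe $v_-$. If this fails, play any point of $\X_t$ and end the round.
\WHILE{$v_+-v_->1/t$}
\STATE Probe $v=(v_-+v_+)/2$. Set $v_-=v$ on success, and $v_+=v$ on failure.
\ENDWHILE
\STATE Play the point $x$ in the witness $(x,u)$ of the last successful probe.
\end{algorithmic}
\end{algorithm}

\section{Warm Up: Regret and Safety Cost from Any Radius Solver}\label{sec:warmup}

The ratio of the solver multiplies the usual bound.

\begin{theorem}\label{thm:generic}
With probability at least $1-\delta$, \algo{} with a $\gamma$-radius solver ensures for all $T$ that
\[ \max(\eff_T,\saf_T)\le(4\gamma+2)\,\omega_T\sqrt{2dT\log(1+T)}+2(1+\log T)=\tO(\gamma d\sqrt T). \]
\end{theorem}

\noindent\emph{Proof Sketch.} The point $x_t^*$ makes every probe below the true optimal value succeed. So the final witness is within about $u+\rho_t(x)$ of being optimal and safe, and success means that $u$ is at most about $2\gamma\rho_t(x)$. The proof is in \S\ref{appx:upper}. \hfill$\Box$

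\paragraph{Is a Solver Needed, and How Good Can It Be?} An exact solver recovers the rate of \textsc{doss}. Maximising along the $2d$ signed coordinate axes is a black-box solver with $\gamma=\sqrt d$, and gives the rate $d^{3/2}\sqrt T$. We next show that other learners cannot bypass the solver, and then we build a better one.

\section{Impossibility of Avoiding the Radius Problem}\label{sec:reduction}

Let $P\subset\frac12\ball$ be a nonempty polytope in $\R^n$. For an invertible matrix $H$ with $\|H\|\le1$, define
\begin{equation}\label{eq:cone}
\X(H):=\conv\big(\{0\}\cup(HP\times\{\tfrac12\})\big)\subset\R^{n+1}.
\end{equation}
If $P=\{\xi:B\xi\le\beta\}$, then $\X(H)=\{(\xi,\zeta):0\le\zeta\le\frac12,\ BH^{-1}\xi\le2\zeta\beta\}$, so only two inequalities are added.

\begin{theorem}\label{thm:reduction}
Let $n\ge1000$, $\gamma\ge32$, $0<r\le1/(2\gamma)$, $T\ge1000n^2/r^2$ and $c_0=10^{-5}$. Suppose that a learner ensures
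\[ \E[\saf_T]\le c_0\,\gamma n\sqrt T\qquad\text{and}\qquad\E[\eff_T]\le c_0\,r^2T/n^2 \]
on every instance with $U=1$, standard Gaussian noise, and domains of the form \eqref{eq:cone}. Then the test in \S\ref{appx:reduction}, which simulates the learner once, accepts with probability at most $1/4$ if $\rad(P)\le r$, and with probability at least $3/4$ if $\rad(P)\ge\gamma r$.
\end{theorem}

\noindent\emph{Proof Sketch.} The reward is the height $\zeta$. The constraint makes positive height safe only along points $\xi\in HP$ with $\ip{\phi,\xi}\ge\Delta$, where $\phi$ is a hidden Gaussian vector and $\Delta\approx\gamma n/\sqrt T$. We show the learner a fresh random rotation of $P$ in each of many short stages. If $P$ has only short vectors, then only the origin is safe, and the learner must mostly stay low. Now suppose that $P$ has a long vector. As long as the learner plays only short vectors, much of $\phi$ stays unknown. An adversary could then rotate the long vector onto the estimation error, which makes it safe. The error points in a uniformly random direction, so this rotation looks like all the others. Staying low for that stage would cost regret linear in $T$. The height of the learner's actions therefore reveals which case holds. \hfill$\Box$

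\paragraph{The Black-Box Barrier.} A black box cannot reveal a random spike attached to a ball \citep{brieden2001radii}. Theorem~\ref{thm:reduction} turns this into an unconditional lower bound, proved in \S\ref{appx:blackbox}.

\begin{corollary}\label{cor:blackbox}
There are constants $c,C>0$ such that the following holds whenever $Q\ge T\ge Cd^3$ and $d\ge C\log Q$. For every black-box learner that makes at most $Q$ calls, there is an instance with $U=1$ on which
\[ \E[\saf_T]\ge c\,d^{3/2}\sqrt{T/\log Q}\qquad\text{or}\qquad\E[\eff_T]\ge c\,T/d^3. \]
\end{corollary}

So no choice of perturbations improves the rate $d^{3/2}\sqrt T$ by a power of $d$ uniformly over adaptive domains. The polytopes in this proof imitate a ball, which takes exponentially many facets. A short list of inequalities cannot do so, and we now exploit this.

\section{Structure of Polytopes with Few Facets, and a Fourth-Root Solver}\label{sec:radius}

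Throughout this section, $P=\{x\in\R^d:\ip{g_i,x}\le h_i,\ 1\le i\le m\}$ is a nonempty rational polytope, not necessarily of full dimension. Boundedness forces $m>d$. We write $s_i(x):=h_i-\ip{g_i,x}$ for the slacks.

\subsection{The Trace Program and Its Dual}

In order to use only linear programs, we replace the ball by a polytope. Let $\sigma$ be uniform on a family of $O(d^2)$ vectors in $\{\pm1\}^d$ whose coordinates are unbiased and $4$-wise independent. Such a family can be built in polynomial time \citep{alon1986fast}. Define $\W:=\{\E[f(\sigma)\sigma]:|f|\le1\}$, so that $\max_{w\in\W}\ip{z,w}=\E|\ip{z,\sigma}|$. For a unit vector $z$, the variable $Y=\ip{z,\sigma}$ has $\E Y^2=1$ and $\E Y^4\le3$. H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ and Jensen's inequality give $1/\sqrt3\le\E|Y|\le1$. That is,
\begin{equation}\label{eq:zonotope}
\tfrac1{\sqrt3}\ball\subset\W\subset\ball .
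\end{equation}

\begin{definition}
The \emph{trace program} of $P$ is
\[ \nu:=\max\{\tr Z:\ c\in\R^d,\ Z\in\R^{d\times d},\ c+Z\W\subset P\}. \]
\end{definition}

The containment says that $\E|\ip{Z^\top g_i,\sigma}|\le s_i(c)$ for every $i$. With one variable for each absolute value, this is a linear program of polynomial size. It is feasible with $Z=0$, and it is bounded because $P$ is. Fix an optimal pair $(c,Z)$, and note that $c\in P$.

\begin{lemma}\label{lem:dual}
One can compute $w_1,\dots,w_m\in\ball$ in polynomial time such that every $x\in P$ satisfies
\[ \|x\|^2\le\ip{x,c}+2\nu\max_i|\ip{w_i,x}|. \]
\end{lemma}

\begin{proof}
Write the constraints as $\ip{g_i,c}+g_i^\top Zw\le h_i$, one for each $i$ and each vertex $w$ of $\W$. Take an optimal dual solution. For each $i$, let $\lambda_i\ge0$ be the sum of its multipliers, and let $w_i\in\W$ be the corresponding weighted average of the vertices, with $w_i=0$ if $\lambda_i=0$. Dual feasibility and strong duality read
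\begin{equation}\label{eq:dual}
\sum_i\lambda_ig_i=0,\qquad\sum_i\lambda_iw_ig_i^\top=I,\qquad\sum_i\lambda_ih_i=\nu .
\end{equation}
A solution of \eqref{eq:dual} can be found by a linear program of polynomial size, on substituting $\lambda_iw_i=\E[f_i(\sigma)\sigma]$ with $|f_i|\le\lambda_i$.

By the first and third equations, $\sum_i\lambda_is_i(y)=\nu$ for every $y$. By the second,
\[ x-c=\sum_i\lambda_iw_i\ip{g_i,x-c}=\sum_i\lambda_i\big(s_i(c)-s_i(x)\big)w_i . \]
Take the inner product with $x$. The slacks of $c$ and $x$ are nonnegative, so
\[ \ip{x,x-c}\le\max_i|\ip{w_i,x}|\cdot\sum_i\lambda_i\big(s_i(c)+s_i(x)\big)=2\nu\max_i|\ip{w_i,x}|.\qedhere \]
\end{proof}

Lemma~\ref{lem:dual} is useful when $\nu$ is small. When $\nu$ is large we use the primal solution. A sign vector has length $\sqrt d$, yet a typical one moves each of $m$ given linear forms only $O(\sqrt{\log m})$ times as far as a unit vector can. This is the only place where the number of facets affects the ratio. The proof is in \S\ref{appx:rounding}.

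\begin{lemma}\label{lem:rounding}
Let $p=\lceil\log_2(2m)\rceil$ and $\tau=\lceil\sqrt{6p}\,\rceil$. In deterministic polynomial time one can compute $z\in\R^d$ such that $c\pm z\in P$ and $\nu\le3\tau\sqrt d\,\|z\|$.
\end{lemma}

\subsection{The Solver}

\begin{algorithm}[ht]
\caption{Trace Solver}\label{alg:solver}
\begin{algorithmic}
\STATE Solve the trace program for $(c,Z)$, and solve \eqref{eq:dual} for $w_1,\dots,w_m$.
\STATE Compute $z$ as in Lemma~\ref{lem:rounding}.
\STATE For each $i$ and each sign, find $y_i^\pm$ maximising $\ip{\pm w_i,y}$ over $y\in P$.
\STATE Return the longest of the points $c\pm z$ and $y_i^\pm$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:radius}
Algorithm~\ref{alg:solver} runs in deterministic polynomial time, and is a $\gamma$-radius solver for
\[ \gamma=1+\sqrt{6\tau}\,d^{1/4}=O\big((d\log m)^{1/4}\big). \]
\end{theorem}

\begin{proof}
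Every candidate lies in $P$. Let $\hat r$ be the norm of the output. Since $c$ and $z$ are the half-sum and half-difference of two candidates, $\|c\|\le\hat r$ and $\|z\|\le\hat r$. Hence $\nu\le3\tau\sqrt d\,\hat r$. For $x\in P$ we also have $|\ip{w_i,x}|\le\max_\pm\ip{\pm w_i,y_i^\pm}\le\hat r$. Lemma~\ref{lem:dual} now gives
\[ \|x\|^2\le\hat r\|x\|+6\tau\sqrt d\,\hat r^2, \]
and so $\|x\|\le(1+\sqrt{6\tau}\,d^{1/4})\hat r$.
\end{proof}

After translating a point of $P$ to the origin, the diameter lies between $\rad(P)$ and $2\rad(P)$. So the diameter is approximated to the same order.

\subsection{Tightness of the Fourth Root}

We use the Dense versus Random conjecture. It arose from the work of \citet{bhaskara2010detecting}, is stated by \citet{chlamtac2017minimizing}, and is supported by sum-of-squares lower bounds \citep{jones2023sum}. We need only the following case.

\begin{conjecture}\label{conj:dvr}
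Let $0<\kappa'<\kappa<1/2$ be constants. No randomised polynomial-time algorithm distinguishes, with error probability $o(1)$, between $\mathrm{(i)}$ the random graph $G(N,N^{\kappa-1})$, and $\mathrm{(ii)}$ an arbitrary $N$-vertex graph that has a subgraph with at most $\sqrt N$ vertices and average degree at least $N^{\kappa'/2}$.
\end{conjecture}

Fix a rational $\kappa\in(0,1/16)$. Put $\kappa'=\kappa(1-\kappa)$, $\Lambda=N^\kappa$ and $D=\lfloor N^{\kappa'/2}/2\rfloor$. For a graph $G$ with edge set $E$, let $P_G$ consist of the nonnegative $(x,y)\in\R^N\times\R^E$ such that
\[ \sum_ix_i\le1,\qquad y_e\le x_i\ \text{ whenever } i\in e,\qquad\sum_{e\ni i}y_e\ge Dx_i\ \text{ for every } i. \]
This polytope lies in dimension $n=N+|E|$ and has at most $3n$ inequalities.

\begin{lemma}\label{lem:graph}
In case $\mathrm{(ii)}$, $\rad(P_G)\ge N^{-1/4}$. In case $\mathrm{(i)}$, with probability $1-o(1)$, all degrees are at most $2\Lambda$ and $\rad(P_G)\le N^{-1/2+3\kappa}$. Whenever all degrees are at most $2\Lambda$, we have $n\le2N^{1+\kappa}$ and $\rad(P_G)\le\sqrt{2\Lambda}$.
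\end{lemma}

\noindent\emph{Proof Sketch.} A dense subgraph can hold all the mass of $x$. Small sets in a random graph are sparse. So any mass on such a set forces nearly $\sqrt\Lambda$ times as much mass onto its neighbourhood, which is about $\Lambda$ times as large. Iterating, no $s$ vertices hold much more than $\sqrt{s/N}$. The proof is in \S\ref{appx:graph}. \hfill$\Box$

\begin{theorem}\label{thm:radius_hard}
Assume Conjecture~\ref{conj:dvr}, and let $\varepsilon\in(0,1/4)$. No randomised polynomial-time algorithm, given a polytope $P\subset\R^d$ with at most $3d$ inequalities, returns with probability at least $2/3$ a number between $\rad(P)/d^{1/4-\varepsilon}$ and $\rad(P)$.
\end{theorem}

\section{Controlling Efficacy and Safety in Polynomial Time}\label{sec:main}

We now give the main result for SLBs. Round $t$ of \algo{} calls the solver $O(\log(2t)\log(t\omega_t))$ times, on polytopes with at most $m+1$ inequalities of polynomial bit length. We run it with $\gamma$ from Theorem~\ref{thm:radius} for $m+1$ inequalities, rounded up to an integer. Theorem~\ref{thm:generic} then gives the following.

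\begin{theorem}\label{thm:main}
\algo{} with the trace solver is a polynomial-time learner. On every instance, with probability at least $1-\delta$, it ensures for all $T$ that
\[ \max(\eff_T,\saf_T)=O\Big((d\log m)^{1/4}\,\omega_T\sqrt{dT\log(1+T)}\Big)=\tO\big(d^{5/4}\sqrt T\big). \]
\end{theorem}

The number of unknown constraints enters the running time polynomially, and the bound logarithmically. Roundwise costs are at most $2$, so $\delta=1/T$ gives the same rate in expectation.

\paragraph{Tightness of the Dependence on $d$.} The exponent cannot be lowered, even by giving up almost all efficacy. The proof, in \S\ref{appx:conditional}, feeds the polytopes $P_G$ to Theorem~\ref{thm:reduction}.

\begin{theorem}\label{thm:main_lower}
Assume Conjecture~\ref{conj:dvr}, and fix $\varepsilon\in(0,1/4)$ and $b>0$. No polynomial-time learner, even one that is told $T$, ensures both
\[ \E[\saf_T]\le b\,d^{5/4-\varepsilon}\sqrt T\log^b(dT)\qquad\text{and}\qquad\E[\eff_T]\le b\,d^{\,b}\,T^{1-\varepsilon} \]
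for all $d,T\ge2$ on all instances with $U=1$ and $m\le3d$.
\end{theorem}

\subsection{Zero Violation Given a Safe Point}

Suppose that $0\in\X_t$ for every $t$, and that $M:=\min_i\alpha^i>0$. We shrink each action towards the origin, as in \citet{hutchinson2024directional}. Given the final witness $(x,u)$, pick a rational $\bar u$ between $u+\rho_t(x)$ and $2u+\rho_t(x)$, and play $x_t=\frac{M}{M+\bar u}\,x$. The following is shown in \S\ref{appx:upper}.

\begin{corollary}\label{cor:hard}
This variant is a polynomial-time learner. With probability at least $1-\delta$, it ensures for all $T$ that $\saf_T=0$ and $\eff_T=\tO\big((1+1/M)\,d^{5/4}\sqrt T\big)$.
\end{corollary}

\section{Discussion}

Over adaptive domains, the cost of efficient safe learning is governed by one geometric problem. A radius solver with ratio $\gamma$ gives a learner with cost $\tO(\gamma d\sqrt T)$, and a learner that does substantially better gives an estimator with ratio $\gamma$. Up to logarithms, that ratio is $\sqrt d$ for black boxes. For explicit polytopes it is at most $d^{1/4}$, and conjecturally no smaller.

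The lower bounds have limits. Those for learning use domains that react to the past, and instances with no safety margin. They do not show that Theorem~\ref{thm:main} is tight on a fixed polytope, or that Corollary~\ref{cor:hard} is tight. Theorems~\ref{thm:radius_hard} and~\ref{thm:main_lower} rest on an average-case conjecture, and it would be valuable to derive them from a worst-case assumption. On the algorithmic side, the trace program has $O(md^2)$ variables, and we have not studied its speed in practice. We also do not know whether the fourth root extends to domains given by linear matrix inequalities.

\appendix

\section{Proofs of the Bounds on Regret and Violation}\label{appx:upper}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Since $I\preceq V_{t-1}\preceq tI$, we have $\|x\|/\sqrt t\le\|x\|_{V_{t-1}^{-1}}\le\|x\|$. The rounding error in $L_tx$ is thus at most $\frac12\omega_t\|x\|_{V_{t-1}^{-1}}$, and so
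\[ \omega_t\|x\|_{V_{t-1}^{-1}}\le\rho_t(x)\le2\omega_t\|x\|_{V_{t-1}^{-1}}. \]
In particular $L_t$ is invertible, and $\rho_t\le2\omega_t$ on $\ball$.

Apply Theorem 2 of \citet{abbasi2011improved} with a union bound over the $U+1$ unknown vectors. With probability at least $1-\delta$, for all $t$, each unrounded estimate has error at most $1+\sqrt{2\log((U+1)/\delta)+\log\det V_{t-1}}$ in the norm $\|\cdot\|_{V_{t-1}}$. Rounding adds at most $1$, and $\det V_{t-1}\le t^d$. So each error is at most $\omega_t$, and the Cauchy--Schwarz inequality gives consistency. Lemma 11 of the same paper gives $\sum_{t\le T}\|x_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T)$, and Cauchy--Schwarz gives the last claim.
\end{proof}

\begin{lemma}\label{lem:witness}
Under consistency, the first probe of each round succeeds, and the final witness $(x,u)$ satisfies
\[ u\le2\gamma\rho_t(x)+1/t,\qquad Ax\le\alpha+(u+\rho_t(x))\mathbf 1,\qquad\ip{\theta,x_t^*-x}\le u+\rho_t(x)+1/t. \]
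\end{lemma}

\begin{proof}
Let $v^*=\ip{\theta,x_t^*}\in[-1,1]$. We claim that the probe of any $v\le v^*$ succeeds. Let $u'$ be the least number $2^j/t$, $j\ge0$, that is at least $\rho_t(x_t^*)$. Either $u'=1/t$ or $u'<2\rho_t(x_t^*)$. In both cases $u'\le4\omega_t$, so $u'$ is one of the credits tried. Consistency gives $x_t^*\in\mathcal P_t(u',v)$. The solver therefore returns $x'$ with $\gamma\rho_t(x')\ge\rho_t(x_t^*)$, and so $u'\le2\gamma\rho_t(x')+1/t$. This proves the claim.

It follows that the first probe succeeds, and that $v_+\ge v^*$ throughout. At termination $v_-\ge v^*-1/t$, and $x\in\mathcal P_t(u,v_-)$. The first inequality is the definition of success. The others follow from $\hat A_tx\le\alpha+u\mathbf 1$ and $\ip{\hat\theta_t,x}\ge v_--u$ by consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By Lemma~\ref{lem:witness}, both costs in round $t$ are at most $(2\gamma+1)\rho_t(x_t)+2/t$. Sum over $t$ and apply Lemma~\ref{lem:noise}.
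\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Lemmas~\ref{lem:noise} and~\ref{lem:witness} hold whichever actions were played in the past. Assume consistency, and let $\pi=M/(M+\bar u)$, so that $\pi\bar u=(1-\pi)M$. The action $x_t=\pi x$ lies in $\X_t$ by convexity. It is safe because
\[ \ip{a^i,x_t}\le\pi(\alpha^i+\bar u)=\pi\alpha^i+(1-\pi)M\le\alpha^i. \]
Its regret is
\[ \pi\ip{\theta,x_t^*-x}+(1-\pi)\ip{\theta,x_t^*}\le\pi\bar u+1/t+(1-\pi)=(1+1/M)\,\pi\bar u+1/t. \]
Finally, $\bar u\le(4\gamma+1)\rho_t(x)+2/t$, and $\rho_t$ is homogeneous. So $\pi\bar u\le(4\gamma+1)\rho_t(x_t)+2/t$, and Lemma~\ref{lem:noise} bounds the sum.
\end{proof}

\section{Rounding the Trace Program}\label{appx:rounding}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
If $Z=0$, take $z=0$. Otherwise, \eqref{eq:zonotope} and feasibility give $\|Z^\top g_i\|\le\sqrt3\,s_i(c)$ for every $i$. In particular, $Z^\top g_i=0$ whenever $s_i(c)=0$. For $\chi\in\{\pm1\}^d$, let
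\[ F(\chi):=\frac{\|Z\chi\|^2}{\|Z\|_F^2}-\sum_{i:\,s_i(c)>0}\left(\frac{\ip{Z^\top g_i,\chi}}{\tau s_i(c)}\right)^{2p}. \]
Let $\chi$ be uniform on $\{\pm1\}^d$. The first term has mean $1$. Comparison with Gaussian moments gives $\E\ip{q,\chi}^{2p}\le(2p-1)!!\,\|q\|^{2p}\le p^p\|q\|^{2p}$ for every $q$. Hence
\[ \E F\ge1-m(3p/\tau^2)^p\ge1-m2^{-p}\ge1/2. \]

Fix the signs one at a time, each time choosing one that does not decrease the conditional mean of $F$. These means can be computed exactly in polynomial time. Indeed, the first term is a quadratic, and the first $2p$ moments of a sum of independent terms are obtained by adding one term at a time with the binomial formula. We end with a vector $\chi$ such that $F(\chi)\ge1/2$.

This inequality has two consequences. First, $\|Z\chi\|\ge\|Z\|_F/\sqrt2$. Second, each term of the sum is at most $\|Z\chi\|^2/\|Z\|_F^2\le d\le m\le2^{2p}$. So $|\ip{g_i,Z\chi}|\le2\tau s_i(c)$ for every $i$, including those with $s_i(c)=0$. Put $z=Z\chi/(2\tau)$. Then $c\pm z\in P$, and
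\[ \nu=\tr Z\le\sqrt d\,\|Z\|_F\le\sqrt{2d}\cdot2\tau\|z\|\le3\tau\sqrt d\,\|z\|.\qedhere \]
\end{proof}

\section{Proofs of Lower Bounds}

\subsection{From a Learner to a Radius Test}\label{appx:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Set
\[ \sigma^2=\frac n{r^2T},\qquad\Delta=\frac{\gamma r\sigma\sqrt n}8=\frac{\gamma n}{8\sqrt T},\qquad\ell=\Big\lfloor\frac{r^2T}{1000n^2}\Big\rfloor,\qquad J=\lfloor T/\ell\rfloor. \]
The hypotheses give $\ell\ge1$, $\ell\ge r^2T/(2000n^2)$, $\ell n\sigma^2\le1/1000$ and $J\ell\ge T/2$. Divide the first $J\ell$ rounds into $J$ stages of length $\ell$. Any remaining rounds reuse the last domain.

For an orthogonal matrix $O$, let $[O]$ be $\frac{31}{32}O$ with its entries rounded to multiples of $1/(32n)$. Then $\|[O]\|\le1$ and $\|[O]-O\|\le1/16$, so $[O]$ is invertible.

\paragraph{Instances.} Write actions as $(\xi,\zeta)\in\R^n\times\R$. Draw $\phi\sim\mathcal N(0,\sigma^2I_n)$, and let
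\[ \theta=(0,1),\qquad a^1=(-\phi,2\Delta),\qquad\alpha^1=0, \]
with independent standard Gaussian noise. The origin is feasible. Every action in $\X(H)$ has the form $x=(2\zeta\xi',\zeta)$ with $\xi'\in HP$ and $0\le\zeta\le1/2$. For such an action,
\begin{equation}\label{eq:violation}
\ip{a^1,x}=2\zeta\big(\Delta-\ip{\phi,\xi'}\big).
\end{equation}
Let $\mathsf V$ be the event $\|\phi\|\le2\sigma\sqrt n$. By Gaussian concentration it fails with probability at most $e^{-n/2}$. On $\mathsf V$ we have $\|a^1\|\le3\sigma\sqrt n\le1$, so the learner's guarantees apply conditionally on $\phi$. If the learner ever exceeds its budget of time or calls, or proposes a point outside the domain, we play the origin for it. This changes nothing on $\mathsf V$.

\paragraph{The Test.} Draw $\phi$, Haar-distributed orthogonal matrices $O_1,\dots,O_J$, and a uniform index $j\le J$, all independently. Simulate the learner with domain $\X([O_i])$ in stage $i$, and let $(\xi_t,\zeta_t)$ be its actions. Accept if
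\begin{enumerate}[label=(\alph*), nosep]
\item some action before stage $j$ has $\|\xi_t\|>r$, or
\item the heights $\zeta_t$ in stage $j$ sum to at least $\ell/4$.
\end{enumerate}

\paragraph{Small Radius.} Let $\rad(P)\le r$. Then (a) never occurs. On $\mathsf V$, every $\xi'\in[O_i]P$ has $\ip{\phi,\xi'}\le2\sigma\sqrt n\,r\le\Delta/2$, because $\gamma\ge32$. By \eqref{eq:violation}, $\saf_T\ge\Delta\sum_t\zeta_t$. Averaging over $j$ and using Markov's inequality, the test accepts with probability at most
\[ e^{-n/2}+\frac4{J\ell}\cdot\frac{c_0\gamma n\sqrt T}\Delta\le e^{-n/2}+64c_0<\frac14. \]

\paragraph{Large Radius: the Coupling.} Let $v\in P$ have $\|v\|\ge\gamma r$, and fix $j$. Let $\hist$ consist of the learner's random bits, and the domains, actions and feedback before stage $j$. Those domains are independent of $\phi$, and each $2\Delta\zeta_t-S_t^1$ equals $\ip{\phi,\xi_t}$ plus standard Gaussian noise. So, given $\hist$, the law of $\phi$ is $\mathcal N(\bar\phi,\Sigma)$, where
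\[ \Sigma^{-1}=\sigma^{-2}I+\sum_t\xi_t\xi_t^\top,\qquad\bar\phi=\Sigma\sum_t\xi_t(2\Delta\zeta_t-S_t^1), \]
and the sums run over the rounds before stage $j$. Thus $g:=\Sigma^{-1/2}(\phi-\bar\phi)$ is standard Gaussian and independent of $\hist$.

Define the \emph{aimed experiment} to be the same as the test, except that $O_j$ is drawn uniformly from the orthogonal matrices that send $v/\|v\|$ to $g/\|g\|$. The vector $g$ is a function of $\phi$ and of past actions and feedback, so this is an admissible rule for the domains. Since $g/\|g\|$ is uniform and independent of $\hist$, the matrix $O_j$ is still Haar-distributed and independent of $\hist$. Hence $(\hist,O_j)$ has the same law in both experiments.

In either experiment, consider deleting the term $-\ip{\phi,\xi_t}$ from the feedback during stage $j$. Condition on $(\phi,\hist,O_j)$, apply the chain rule, and use $\|\xi_t\|\le1/2$. The KL divergence between the original and modified runs, up to the end of stage $j$, is at most $\ell\,\E\|\phi\|^2/8\le1/8000$. By Pinsker's inequality, the acceptance probability changes by at most $0.01$. After the deletion, the verdict in both experiments is the same function of $(\hist,O_j)$ and fresh noise. So the acceptance probabilities of the test and of the aimed experiment differ by at most $0.02$.

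\paragraph{Large Radius: the Aimed Experiment Accepts.} We have $\ip{\phi,g}=\ip{\bar\phi,g}+g^\top\Sigma^{1/2}g$. Given $\hist$, this has mean $\tr\Sigma^{1/2}$ and variance $\|\bar\phi\|^2+2\tr\Sigma$. The expectation of this variance is at most $2n\sigma^2$, since $\E[\|\bar\phi\|^2+\tr\Sigma]=\E\|\phi\|^2=n\sigma^2$. By Chebyshev's inequality, the event
\[ \mathsf G:=\mathsf V\cap\{\|g\|\le2\sqrt n\}\cap\{\ip{\phi,g}\ge\tr\Sigma^{1/2}-n\sigma/5\} \]
fails with probability at most $2e^{-n/2}+50/n$.

Suppose that $\mathsf G$ holds and the experiment rejects. Since (a) did not occur, $\tr\Sigma^{-1}\le n/\sigma^2+Tr^2=2n/\sigma^2$. Convexity of $s\mapsto s^{-1/2}$, applied to the eigenvalues, gives $\tr\Sigma^{1/2}\ge n\sigma/\sqrt2$. So $\ip{\phi,g}\ge n\sigma/2$, and
\[ \ip{\phi,[O_j]v}\ge\|v\|\left(\frac{\ip{\phi,g}}{\|g\|}-\frac{\|\phi\|}{16}\right)\ge\gamma r\sigma\sqrt n\left(\frac14-\frac18\right)=\Delta. \]
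By \eqref{eq:violation}, the action $([O_j]v,1/2)$ is feasible throughout stage $j$, and its reward is $1/2$. Since (b) did not occur, $\eff_T\ge\ell/2-\ell/4=\ell/4$. By Markov's inequality, this happens together with $\mathsf V$ with probability at most $4c_0r^2T/(n^2\ell)\le8000c_0=0.08$.

Altogether, for each $j$, the test rejects with probability at most $0.02+2e^{-n/2}+50/n+0.08<1/4$.
\end{proof}

The aimed experiment appears only in the analysis, so the test does not need to know $v$. If the learner is polynomial-time, the test needs only the rounded matrices and polynomially many bits of each feedback value. These can be sampled in polynomial time with negligible error in total variation.

\subsection{Black-Box Learners}\label{appx:blackbox}

\begin{proof}[Proof of Corollary~\ref{cor:blackbox}]
Let $n=d-1$, $\gamma^2=n/(8\log(20Q))$ and $r=1/(2\gamma)$. For large $C$, the numerical hypotheses of Theorem~\ref{thm:reduction} hold. For small $c$, a learner that contradicts the corollary satisfies both of its performance hypotheses. The test then makes at most $2Q$ calls, counting one per round to check that the proposed action lies in the domain.

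Fix a polytope $P_0$ with $\frac r2\ball\subset P_0\subset r\ball$, and a rule for answering calls on its cones. For $\|v\|=1/2$, let $P_v=\conv(P_0\cup\{v\})$. On the cones of $P_v$, give the answer for $P_0$ whenever that answer is correct. The test accepts $P_0$ with probability at most $1/4$, and every $P_v$ with probability at least $3/4$.

Consider a call that maximises $\ip{f,x}$ subject to $Kx\le k$ over a cone $\X(H)$ of $P_0$. If the call is feasible, then by duality there is $\lambda\ge0$ such that its value equals
\[ \ip{\lambda,k}+\max_{x\in\X(H)}\ip{f-K^\top\lambda,x}. \]
If it is infeasible, then by Farkas' lemma there is $\lambda\ge0$ such that the same expression, with $f$ replaced by $0$, is negative. In both cases we obtain a vector $(q,q')\in\R^n\times\R$, determined by the call, such that the answer stays correct for any larger domain on which $(q,q')$ has the same maximum. On the cone of a polytope $P$, this maximum is $\max(0,\,q'/2+\max_{\xi\in P}\ip{H^\top q,\xi})$. So the answers for $P_0$ and $P_v$ agree unless $\ip{H^\top q,v}>\frac r2\|H^\top q\|$.

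Now draw $v$ uniformly from the sphere of radius $1/2$, independently of a run of the test on $P_0$. By the standard bound on spherical caps, each call of this run has a different answer for $P_v$ with probability at most $e^{-nr^2/2}=1/(20Q)$. So with probability at least $0.9$ the run on $P_v$, with the same random draws, is identical. This contradicts the gap of $1/2$ between the acceptance probabilities.
\end{proof}

\subsection{The Radius of the Subgraph Polytope}\label{appx:graph}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Suppose first that all degrees are at most $2\Lambda$. Then $|E|\le N\Lambda$, which bounds $n$. Any $(x,y)\in P_G$ has $\|y\|^2\le\frac12\sum_e\sum_{i\in e}x_i^2\le\Lambda\|x\|^2$. Hence
\begin{equation}\label{eq:edge_norm}
\|(x,y)\|^2\le2\Lambda\|x\|^2\le2\Lambda .
\end{equation}

In case (ii), the subgraph has average degree at least $2D$. Repeatedly deleting vertices of degree below $D$ leaves a nonempty set $S$, with $|S|\le\sqrt N$, that induces minimum degree at least $D$. Put $x_i=1/|S|$ on $S$, put $y_e=1/|S|$ on the edges inside $S$, and put zeros elsewhere. This point lies in $P_G$, and its norm is at least $|S|^{-1/2}\ge N^{-1/4}$.

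In case (i), a Chernoff bound shows that all degrees are at most $2\Lambda$ with probability $1-o(1)$. Let $L=\lceil2\log N\rceil$. For $k\le N/\Lambda$ and large $N$, the probability that some $k$ vertices span at least $Lk$ edges is at most
\[ N^k\left(\frac{e\,k^2/2}{Lk}\cdot\frac\Lambda N\right)^{Lk}\le N^k\left(\frac e{2L}\right)^{Lk}\le N^{-k}. \]
So with probability $1-o(1)$, every set $W$ of at most $N/\Lambda$ vertices spans at most $L|W|$ edges. Assume both events, and fix $(x,y)\in P_G$. Write $x(W)=\sum_{i\in W}x_i$, and let $E(W)$ be the set of edges inside $W$. For $|W|\le N/\Lambda$,
\begin{equation}\label{eq:sparse}
\sum_{e\in E(W)}y_e\le\sum_{e\in E(W)}\min_{i\in e}x_i=\int_0^\infty\big|E(\{i\in W:x_i>u\})\big|\,du\le L\,x(W).
\end{equation}

For real $s\ge1$, let $\mu(s):=\max\{x(S):|S|\le s\}$, and put $s_0=N/(3\Lambda^2)$. Let $|S|\le s\le s_0$, and let $W$ consist of $S$ and its neighbours. Then $|W|\le3\Lambda s\le N/\Lambda$. The constraints of $P_G$ and \eqref{eq:sparse} give
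\[ D\,x(S)\le\sum_{i\in S}\sum_{e\ni i}y_e\le2\sum_{e\in E(W)}y_e\le2L\,\mu(3\Lambda s). \]
Since $D=\lfloor\Lambda^{1/2-\kappa/2}/2\rfloor$, we have $D/(2L)\ge(3\Lambda)^{1/2-\kappa}$ for large $N$. Therefore
\[ \frac{\mu(s)}{s^{1/2-\kappa}}\le\frac{\mu(3\Lambda s)}{(3\Lambda s)^{1/2-\kappa}}\qquad\text{for }1\le s\le s_0. \]
Iterate until the argument exceeds $s_0$, and use $\mu\le1$. This gives $\mu(s)\le(s/s_0)^{1/2-\kappa}$, which also holds trivially for $s>s_0$. The $k$th largest coordinate of $x$ is at most $\mu(k)/k$, so
\[ \|x\|^2\le s_0^{-1+2\kappa}\sum_{k\ge1}k^{-1-2\kappa}\le3\Big(1+\frac1{2\kappa}\Big)N^{-1+4\kappa}. \]
By \eqref{eq:edge_norm}, $\rad(P_G)^2=O(N^{-1+5\kappa})$, which is at most $N^{-1+6\kappa}$ for large $N$.
\end{proof}

\subsection{The Conditional Lower Bounds}\label{appx:conditional}

In both proofs we take a rational $\kappa\in(0,\varepsilon/8]$ and build a distinguisher that contradicts Conjecture~\ref{conj:dvr}. If $G$ has a degree above $2\Lambda$, the distinguisher declares case (ii). This errs with probability $o(1)$. Otherwise $N\le n\le2N^{1+\kappa}$, and for large $N$ the two radii in Lemma~\ref{lem:graph} differ by the factor
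\[ \gamma:=N^{1/4-3\kappa}\ge n^{1/4-4\kappa}\ge n^{1/4-\varepsilon/2}. \]

\begin{proof}[Proof of Theorem~\ref{thm:radius_hard}]
Run the supposed algorithm on $P_G$, and declare case (ii) if its output exceeds $N^{-1/2+3\kappa}$. Since $\gamma>n^{1/4-\varepsilon}$, this is correct with probability at least $2/3$ on every graph that satisfies the conclusion of Lemma~\ref{lem:graph} for its case. A majority vote over $N$ repetitions has error $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main_lower}]
Let $P=P_G/N$, which lies in $\frac12\ball$ for large $N$, and let $r=N^{-3/2+3\kappa}$. By Lemma~\ref{lem:graph}, $\rad(P)\ge\gamma r=N^{-5/4}$ in case (ii), while $\rad(P)\le r$ with probability $1-o(1)$ in case (i). The instances of Theorem~\ref{thm:reduction} have $d=n+1$, $U=1$ and $m\le3n+3=3d$, and their domains have polynomial bit length.

Take $T=N^K$ for an integer constant $K>(2b+8)/\varepsilon$. For large $N$ we have $d\le N^2$ and $r^2/n^2\ge N^{-7}$. So the numerical hypotheses of Theorem~\ref{thm:reduction} hold, and so do
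\[ b\,d^{\,b}\,T^{1-\varepsilon}\le c_0r^2T/n^2\qquad\text{and}\qquad b\,d^{5/4-\varepsilon}\log^b(dT)\le c_0\gamma n. \]
A learner with the stated guarantees thus meets the remaining hypotheses. The test runs in time polynomial in $N$, and a majority vote over $N$ repetitions distinguishes the two cases with error $o(1)$.
\end{proof}

\end{document}
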